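# Viscosity Approximation Methods with η-Strongly Convex Functions: Cycles, a Sharp Threshold, and Compact Lie Algebras

Claude

*Autonomous unpublished manuscript*

We study the viscosity method whose auxiliary problem is built from a skew, separately affine kernel $\eta$ and an $\eta$-strongly convex function $\kappa$. For strongly monotone mixed equilibrium problems on a bounded closed convex subset of a Hilbert space, under the usual continuity and Lipschitz assumptions, we prove a dichotomy: either $\eta(y,x)$ can be replaced by $y-x$ without changing the method, or the method has a stable cycle on some problem. For $\kappa=\frac12\|\cdot\|^2$ on a set with interior, we find for every such kernel the exact modulus of strong monotonicity needed for convergence. In finite dimensions, when $\kappa$ has an interior minimum point, we classify all pairs $(\eta,\kappa)$ in terms of three-forms and compact simple Lie algebras.

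## 1. Introduction

Equilibrium problems include minimization problems, saddle point problems, and variational inequalities [1]. They are often solved by the auxiliary problem principle [2], which regularizes each step with a strongly convex function. In one version of this principle, the difference $y-x$ is replaced by a kernel $\eta(y,x)$, as in Hanson's notion of invexity [3]. We determine what this replacement does to convergence.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Zeng, Huang, and Zhao [4] considered the problem of finding $u\in C$ and $w\in T(u)$ with

$$\Phi(w,u,v)+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in C,\tag{1.1}$$

where $T$ is multivalued and $\Phi(w,u,v)=-\Phi(w,v,u)$. Given $x\in C$, $w_x\in T(x)$, and $r>0$, their method computes the solution $u=T_rx$ of

$$\Phi(w_x,u,v)+\varphi(v,u)-\varphi(u,u)+\frac1r\langle\kappa'(u)-\kappa'(x),\eta(v,u)\rangle\ge0,\quad\forall v\in C.\tag{1.2}$$

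It then applies a nonexpansive mapping $S_n$ and a viscosity step in the sense of Moudafi [5]. The kernel is skew and affine in each variable, and $\kappa$ is $\eta$-strongly convex with constant $\mu$. Their convergence theorem assumes that the Lipschitz constants $\lambda$ of $\eta$ and $\nu$ of $\kappa'$ satisfy

$$\lambda\nu/\mu\le1.\tag{1.3}$$

Auxiliary functions of this type were used earlier by Ansari and Yao [6], and under (1.3) by Ceng and Yao [7]. For $\eta(y,x)=y-x$, the Bregman proximal method is known to need no such restriction [8, 9], which suggests that (1.3) might be removable in general. On the other hand, Zălinescu [10] has pointed out that generalizations based on invexity often turn out to be trivial. Recently, Nishioka [11] constructed explicit kernels for invex functions, without requiring them to be skew and affine. We know of no earlier description of the pairs $(\eta,\kappa)$ allowed in (1.2), or of the pairs for which the method converges.

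Our aim is to answer both questions. For the convergence results we take $C$ bounded, $T$ constant, $S_n=I$, and the problem strongly monotone with modulus $\gamma$.

- Under (1.3), the kernel has no effect on (1.2). Every kernel that does have an effect produces a stable cycle on some problem (Lemma 2.2 and Theorem 3.2).
- Condition (1.3) can be weakened to $\lambda\nu\le\mu+\gamma r$. For $\kappa=\frac12\|\cdot\|^2$ on a set with interior, this is necessary for each individual kernel, with $\lambda$ its least Lipschitz constant (Theorem 3.3).
- If $\dim H<\infty$ and $\kappa$ has an interior minimum point, then $\eta(y,x)-(y-x)$ is a direct sum of three-forms and Lie brackets, and $\kappa$ has the corresponding symmetries (Theorem 4.1).

The last result is proved by reduction to the skew-torsion holonomy theorem of Olmos and Reggiani [12] and Nagy [13].

## 2. Preliminaries

Throughout, $\kappa:C\to\mathbb R$ has a continuous Fréchet derivative $\kappa':C\to H$, and $\eta:C\times C\to H$ satisfies the following:

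(η1) $\eta(x,y)=-\eta(y,x)$;

(η2) $\eta$ is affine in its first variable, and hence in its second.

We call $(\eta,\kappa)$ *admissible* with constant $\mu>0$ if $\kappa$ is $\eta$-strongly convex, that is,

$$\kappa(y)-\kappa(x)-\langle\kappa'(x),\eta(y,x)\rangle\ge\frac\mu2\|y-x\|^2,\quad\forall x,y\in C.\tag{2.1}$$

Exchanging $x$ and $y$ and adding gives

$$\langle\kappa'(y)-\kappa'(x),\eta(y,x)\rangle\ge\mu\|y-x\|^2.\tag{2.2}$$

An admissible pair is *regular* if, as in [4], each $\eta(y,\cdot)$ is weak-to-weak sequentially continuous and

$$\|\eta(y,x)\|\le\lambda\|y-x\|,\qquad\|\kappa'(y)-\kappa'(x)\|\le\nu\|y-x\|\tag{2.3}$$

for some $\lambda,\nu>0$. Put

$$E(y,x)=\eta(y,x)-(y-x),\qquad\tau_x(u,v)=\langle\kappa'(x),E(u,v)\rangle.$$

We call the pair *twisted* if $\tau_x(u,v)\ne0$ for some $x,u,v\in C$, and *untwisted* otherwise.

**Lemma 2.1.** *The pair $(\eta,\kappa)$ is admissible with constant $\mu$ if and only if $\kappa$ is strongly convex with constant $\mu$ in the ordinary sense and*

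$$\langle\kappa'(x),E(y,x)\rangle=0,\quad\forall x,y\in C.\tag{2.4}$$

*In that case $\tau_x(u,v)=0$ whenever $x,u,v$ are collinear, and for all $x,u,v\in C$,*

$$\langle\kappa'(u)-\kappa'(x),\eta(v,u)\rangle=\langle\kappa'(u)-\kappa'(x),v-u\rangle+\tau_x(u,v).\tag{2.5}$$

*Proof.* Under (2.4), inequality (2.1) is ordinary strong convexity and (2.5) is immediate. Suppose now that the pair is admissible, and put $x_t=x+t(y-x)$. By (η1) and (η2),

$$\eta(x_s,x_t)=(s-t)\eta(y,x),\qquad E(x_s,x_t)=(s-t)E(y,x).$$

Fix $t\in(0,1)$. The function

$$s\mapsto\kappa(x_s)-\kappa(x_t)-(s-t)\langle\kappa'(x_t),\eta(y,x)\rangle$$

is nonnegative on $[0,1]$ and vanishes at $s=t$. Its derivative there is zero, so $\langle\kappa'(x_t),E(y,x)\rangle=0$. By continuity this holds for all $t\in[0,1]$. This gives (2.4) and the assertion on collinear points. □

By (2.5), an untwisted kernel gives the same auxiliary problem as $y-x$.

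**Lemma 2.2.** *Let $(\eta,\kappa)$ be admissible.*

(a) *If it is regular and $\lambda\nu\le\mu$, then it is untwisted.*

(b) *If $\operatorname{int}C\ne\emptyset$, then it is untwisted if and only if $E=0$.*

(c) *If $\operatorname{int}C\ne\emptyset$ and $\dim H\le2$, then $E=0$.*

*Proof.* (a) By (2.2), equality holds in (2.3) and in the Cauchy–Schwarz inequality. Hence $\eta(y,x)=(\lambda/\nu)(\kappa'(y)-\kappa'(x))$. It follows that $E(u,v)=E(u,x)-E(v,x)$, and (2.4) gives $\tau_x(u,v)=0$.

(b) A strongly convex function is not constant on a nondegenerate segment. Thus no nonzero vector is orthogonal to $\kappa'(x)$ for all $x$ in a nonempty open set. Apply this to $E(u,v)$.

(c) By the observation in (b), $\kappa'(x)$ and $\kappa'(y)$ span $H$ for a dense set of pairs $(x,y)$. Both are orthogonal to $E(y,x)$ by (2.4). Since $E$ is a polynomial mapping, $E=0$. □

We identify $\mathbb R^2$ with $\mathbb C$. We write $z\cdot z'=\operatorname{Re}(z\overline{z'})$ for the scalar product and $[z,z']=(iz)\cdot z'$ for the determinant. A *chart* is an injective real-affine mapping $X:\mathbb C\to H$ that sends a neighborhood of $0$ into $C$.

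**Lemma 2.3.** *Let $(\eta,\kappa)$ be admissible and $X$ a chart. There is a continuous function $c:X^{-1}(C)\to\mathbb R$ such that*

$$\tau_{X(z)}(X(z'),X(z''))=c(z)\,[z'-z,\,z''-z],\quad\forall z,z',z''\in X^{-1}(C).\tag{2.6}$$

*Proof.* For fixed $z$, the left side extends to a skew, separately affine function of $(z',z'')\in\mathbb C^2$. By (2.4) it vanishes when either argument equals $z$. It is therefore a skew real-bilinear form in $(z'-z,z''-z)$, which proves (2.6).

Fix noncollinear $z_1,z_2,z_3\in X^{-1}(C)$ and sum (2.6) over the pairs $(z_1,z_2)$, $(z_2,z_3)$, $(z_3,z_1)$. The right side becomes $c(z)[z_2-z_1,z_3-z_1]$, and the left side is continuous in $z$. □

When $T$ is constant, problem (1.1) asks for $p\in C$ with $F(p,v)\ge0$ for all $v\in C$, where

$$F(u,v)=\Phi(u,v)+\varphi(v,u)-\varphi(u,u).$$

For $\gamma>0$, we call $F$ a *$\gamma$-problem* if $\Phi$ and $\varphi$ are continuous on $C\times C$, $\Phi(u,v)=-\Phi(v,u)$, the functions $\Phi(u,\cdot)$ and $\varphi(\cdot,u)$ are convex, and

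$$F(u,v)+F(v,u)\le-\gamma\|u-v\|^2,\quad\forall u,v\in C.\tag{2.7}$$

*Remark 2.4.* Inequality (2.7) takes the place of hypothesis (Φ4) of [4], and it yields the same estimate [4, (3.8)]. A replacement is needed because (Φ4), as printed, forces $C$ to be a point. It requires

$$\Phi(w,T_rx,T_sy)+\Phi(\widetilde w,T_sy,T_rx)\le-\gamma\|T_rx-T_sy\|^2$$

for all $x,y\in C$, $r,s>0$, $w\in T(x)$, and $\widetilde w\in T(y)$. Taking $x=y$ and $w=\widetilde w$ shows that $T_rx$ does not depend on $r$. Taking $v=x$ in (1.2), letting $r\to0$, and using (2.2), we get $T_rx=x$. Adding (1.2) at $x$ and at $y$ now gives

$$\Phi(w_x,x,y)+\Phi(w_y,y,x)\ge\varphi(x,x)+\varphi(y,y)-\varphi(x,y)-\varphi(y,x)\ge0,$$

where the last inequality is hypothesis (φ1) of [4]. Hence $x=y$.

It is also assumed in [4] that $C$ is bounded and $\kappa'$ is weak-to-strong sequentially continuous. By (2.2) and (2.3), this makes $C$ compact. We do not need compactness, but when it holds, every $\gamma$-problem satisfies hypotheses (φ1)–(φ3) and (Φ1)–(Φ3) of [4].

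**Lemma 2.5** (see [1]). *Let $C$ be bounded. Let $G:C\times C\to\mathbb R$ be separately continuous and convex in its second variable, with $G(u,u)=0$ and $G(u,v)+G(v,u)\le0$. Then there is $u\in C$ with $G(u,v)\ge0$ for all $v\in C$.*

Let $C$ be bounded, $(\eta,\kappa)$ regular, and $F$ a $\gamma$-problem. By Lemma 2.5 and (2.7), $F$ has a unique solution $p$. Using also (2.2), we see that for each $x\in C$ there is a unique $u=T_rx\in C$ with

$$rF(u,v)+\langle\kappa'(u)-\kappa'(x),\eta(v,u)\rangle\ge0,\quad\forall v\in C.\tag{2.8}$$

The only fixed point of $T_r$ is $p$. The next lemma contains our main construction.

**Lemma 2.6.** *Let $C$ be bounded, $(\eta,\kappa)$ regular, and $\gamma,r>0$. Suppose that $X$ is a chart for which $g=\kappa\circ X$ and the function $c$ of Lemma 2.3 satisfy*

$$\nabla g(z)=\nabla g(0)+z+o(|z|),\qquad\gamma r<\mu\left(\sqrt{1+c(0)^2}-1\right).\tag{2.9}$$

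*Then there exist a $\gamma$-problem, an integer $m\ge2$, distinct points $y_j\in C$ indexed by $j\in\mathbb Z/m\mathbb Z$, and $\varrho>0$ such that*

$$T_rx=y_j\quad\text{whenever }x\in C\text{ and }\|x-y_{j-1}\|\le\varrho.\tag{2.10}$$

*Proof.* Strong convexity gives $(\nabla g(tz)-\nabla g(0))\cdot tz\ge\mu t^2\|X(z)-X(0)\|^2$ for small $t$. Dividing by $t^2$ and letting $t\to0$, we obtain

$$\mu\|X(z)-X(z')\|^2\le|z-z'|^2,\quad\forall z,z'\in\mathbb C.\tag{2.11}$$

We first choose the cycle. Put $\sigma_0=\gamma r/\mu$. For real $\theta$, define real numbers $\sigma,\beta$ by

$$\sigma+i\beta=(1+ic(0))(e^{-i\theta}-1).$$

The maximum of $\sigma$ over $\theta$ is $\sqrt{1+c(0)^2}-1$. By (2.9), we can fix $\theta$ so that $\sigma>\sigma_0$ and $e^{i\theta}$ is a root of unity. Its order $m$ is at least $2$, because $\sigma\ne0$. For small $\varepsilon>0$, set

$$z_j=\varepsilon e^{ij\theta},\qquad y_j=X(z_j),\qquad\delta=\frac{\sigma-\sigma_0}{2}\left(1-\cos\frac{2\pi}m\right).$$

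Consider the affine functions

$$\ell_j(v)=\langle\kappa'(y_j)-\kappa'(y_{j-1}),\eta(v,y_j)\rangle,\quad v\in C.$$

By (2.5) and (2.6), we have $\ell_j(X(z))=b_j\cdot(z-z_j)$ on $X^{-1}(C)$, where

$$b_j=\nabla g(z_j)-\nabla g(z_{j-1})+ic(z_{j-1})(z_j-z_{j-1})=-(\sigma+i\beta)z_j+o(\varepsilon).$$

Fix $\varepsilon$ so small that every $z_j$ is interior to $X^{-1}(C)$ and

$$|b_j+(\sigma+i\beta)z_j|\le\delta\varepsilon/2.\tag{2.12}$$

Next, we estimate $\ell_j$ off the plane $P=X(\mathbb C)$. Let $\Pi$ be the metric projection onto $P$, and define continuous affine mappings $Zv=X^{-1}(\Pi v)$ and $Nv=v-\Pi v$.

By (2.3), $\ell_j(v)\ge-\Lambda\|v-y_j\|$ on $C$ for some $\Lambda>0$. Separating the epigraph of $\ell_j$ from the open convex set $\{(v,t)\in H\times\mathbb R:t<-\Lambda\|v-y_j\|\}$ gives $a_j\in H$ with

$$\ell_j(v)\ge\langle a_j,v-y_j\rangle,\quad\forall v\in C.$$

Both sides are affine, and they agree at $y_j$, which is interior to $P\cap C$ relative to $P$. They therefore agree on $P\cap C$, so that $\langle a_j,X(z)-y_j\rangle=b_j\cdot(z-z_j)$ for all $z\in\mathbb C$. With $M=1+\max_j\|a_j\|$, it follows that

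$$\ell_j(v)\ge b_j\cdot(Zv-z_j)-(M-1)\|Nv\|,\quad\forall v\in C.\tag{2.13}$$

Now we define the problem. Let

$$\psi(z)=\max_l\{(\sigma-\sigma_0)\,z_l\cdot z+\delta\varepsilon|z-z_l|\}.$$

This function is convex and continuous. At $z=z_j$, a term with $l\ne j$ is at most

$$(\sigma-\sigma_0)\varepsilon^2\cos(2\pi/m)+2\delta\varepsilon^2=(\sigma-\sigma_0)\varepsilon^2,$$

which is the value of the $j$th term. Hence

$$\psi(z)-\psi(z_j)\ge(\sigma-\sigma_0)\,z_j\cdot(z-z_j)+\delta\varepsilon|z-z_j|.\tag{2.14}$$

Put

$$\begin{aligned}\Phi(u,v)&=\frac\beta r[Zu,Zv],\\ \varphi(v,u)&=\frac1r\big(\sigma_0\,Zu\cdot Zv+\psi(Zv)+M\|Nv\|\big)+\gamma\langle Nu,Nv\rangle.\end{aligned}$$

These functions are continuous and convex in $v$, and $\Phi$ is skew. By (2.11),

$$F(u,v)+F(v,u)=-\frac\gamma\mu|Zu-Zv|^2-\gamma\|Nu-Nv\|^2\le-\gamma\|u-v\|^2.$$

Thus $F$ is a $\gamma$-problem.

Finally, since $Ny_j=0$, inequality (2.14) gives

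$$rF(y_j,v)\ge\big((\sigma+i\beta)z_j\big)\cdot(Zv-z_j)+\delta\varepsilon|Zv-z_j|+M\|Nv\|.$$

Adding (2.13) and using (2.12) and (2.11), we get

$$rF(y_j,v)+\ell_j(v)\ge\frac{\delta\varepsilon}2|Zv-z_j|+\|Nv\|\ge\delta_0\|v-y_j\|,\quad\forall v\in C,$$

where $\delta_0=\min\{1,\delta\varepsilon\sqrt\mu/2\}$. Replacing $y_{j-1}$ by $x$ changes $\ell_j(v)$ by at most $\lambda\nu\|x-y_{j-1}\|\,\|v-y_j\|$. Therefore $y_j$ solves (2.8) whenever $\|x-y_{j-1}\|\le\varrho:=\delta_0/(\lambda\nu)$. □

Two more known results will be used.

**Lemma 2.7** (see [14]). *Let $S:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a contraction. Let $\{\alpha_n\}\subset(0,1)$ satisfy*

(C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$, *and* $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

*Then, for every $x_1\in C$, the sequence $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n$ converges strongly to a fixed point of $S$.*

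**Lemma 2.8** (skew-torsion holonomy theorem, see [12, 13]). *Let $V$ be a finite-dimensional Euclidean space and $\mathfrak g\ne\mathfrak{so}(V)$ a Lie subalgebra of $\mathfrak{so}(V)$ acting irreducibly. Let $B:V\times V\to V$ be a nonzero skew bilinear mapping with $B(a,\cdot)\in\mathfrak g$ for all $a\in V$. Then $(V,B)$ is a compact simple Lie algebra of rank at least two, $\mathfrak g=\operatorname{ad}V$, and $B$ is determined by $\mathfrak g$ up to a scalar factor.*

## 3. Iterative algorithm and nonconvergence theorem

In this section $C$ is bounded, $(\eta,\kappa)$ is regular, and $r>0$ is fixed. The following is the method of [4] with $T$ constant, $S_n=I$, and $r_n=r$.

*Algorithm 3.1.* Let $F$ be a $\gamma$-problem, $f:C\to C$ a contraction, and $\{\alpha_n\}\subset(0,1)$ a sequence satisfying (C1). Starting from $x_1\in C$, set

$$u_n=T_rx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)u_n.\tag{3.1}$$

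We call the algorithm *$\gamma$-convergent* if $\{x_n\}$ converges strongly to the solution $p$ for every $\gamma$-problem and all such $f$, $\{\alpha_n\}$, and $x_1$.

**Theorem 3.2.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space, $(\eta,\kappa)$ a regular pair, and $r>0$. Then Algorithm 3.1 is $\gamma$-convergent for every $\gamma>0$ if and only if the pair is untwisted. When $\operatorname{int}C\ne\emptyset$, this means that $\eta(y,x)=y-x$.*

*If the pair is twisted, there are $\gamma>0$, a $\gamma$-problem, a nonempty relatively open set $U\subset C$, and $\bar\alpha>0$ with the following property. For every $f$, every $x_1\in U$, and every sequence satisfying (C1) with $\sup_n\alpha_n\le\bar\alpha$, the sequence $\{u_n\}$ is periodic and nonconstant, and $p$ is not a weak cluster point of $\{x_n\}$.*

*Proof.* Suppose first that the pair is untwisted. We use the three-point argument of [8, 9]. Put

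$$D(x)=\kappa(p)-\kappa(x)-\langle\kappa'(x),p-x\rangle.$$

Then $D$ is Lipschitz on $C$, and $\frac\mu2\|x-p\|^2\le D(x)\le\frac\nu2\|x-p\|^2$ by Lemma 2.1 and (2.3). For $u=T_rx$, convexity of $\kappa$, followed by (2.5), (2.8), and (2.7), gives

$$D(x)-D(u)\ge\langle\kappa'(u)-\kappa'(x),p-u\rangle\ge-rF(u,p)\ge\gamma r\|u-p\|^2\ge\frac{2\gamma r}\nu D(u).$$

Moreover,

$$\|x_{n+1}-u_n\|\le\alpha_n\operatorname{diam}(C).\tag{3.2}$$

Hence $D(x_{n+1})\le(1+2\gamma r/\nu)^{-1}D(x_n)+O(\alpha_n)$. It follows that $D(x_n)\to0$, and so $x_n\to p$.

Suppose now that $\tau_x(u,v)\ne0$. By Lemma 2.1, the points $x,u,v$ span a plane. Take a chart $X$ onto this plane. The function $c$ of Lemma 2.3 is nonzero at $X^{-1}(x)$, and hence on a nonempty open subset of $\mathbb C$ contained in $X^{-1}(C)$.

By Rademacher's theorem, the Lipschitz mapping $\nabla(\kappa\circ X)$ is differentiable at some point of this subset. Its derivative there is symmetric, and it is positive definite by strong convexity. After an affine change of the chart, the point is $0$ and the derivative is the identity. This change multiplies $c$ by a nonzero determinant, so $c(0)\ne0$. Thus (2.9) holds for all small $\gamma>0$.

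Take the problem given by Lemma 2.6, and put

$$U=\{x\in C:\|x-y_0\|<\varrho\},\qquad\bar\alpha=\varrho/\operatorname{diam}(C).$$

By (2.10), (3.2), and induction, $u_n=y_n$ for all $n$, with indices modulo $m$. By (3.2), the weak cluster points of $\{x_n\}$ are exactly the points $y_j$. None of them is $p$, since $T_ry_j=y_{j+1}\ne y_j$. □

Thus (1.3) can be dropped altogether for untwisted pairs. For twisted pairs, we now ask how much strong monotonicity restores convergence.

**Theorem 3.3.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space, $(\eta,\kappa)$ a regular pair, and $\gamma,r>0$.*

(a) *If $\lambda\nu\le\mu+\gamma r$, then Algorithm 3.1 is $\gamma$-convergent.*

(b) *Suppose that $\operatorname{int}C\ne\emptyset$ and $\kappa(x)=\frac12\|x\|^2$, and let $\lambda$ be the least constant in (2.3). Then Algorithm 3.1 is $\gamma$-convergent if and only if $\lambda\le1+\gamma r$.*

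*Proof.* (a) We follow the computation in [4, (3.7)–(3.9)]. Let $u=T_rx$ and $u'=T_rx'$. Test each of the two inequalities (2.8) with the other solution and add. By (2.2) and (2.7),

$$(\mu+\gamma r)\|u-u'\|^2\le\langle\kappa'(x)-\kappa'(x'),\eta(u,u')\rangle\le\lambda\nu\|x-x'\|\,\|u-u'\|.$$

So $T_r$ is nonexpansive. Its only fixed point is $p$, and Lemma 2.7 applies.

(b) By Lemma 2.1 we may take $\mu=\nu=1$, so sufficiency follows from (a).

Let $\lambda>1+\gamma r$, and choose $x,y\in C$ with $\|\eta(y,x)\|>(1+\gamma r)\|y-x\|$. Since $\eta$ is separately affine, this inequality persists when both points are moved slightly toward an interior point. We may thus assume $x,y\in\operatorname{int}C$.

Put $d=\|y-x\|$ and $e=E(y,x)$. By (2.4), $e$ is orthogonal to $x$ and $y$. Hence

$$\sqrt{1+\|e\|^2/d^2}=\|\eta(y,x)\|/d>1+\gamma r.\tag{3.3}$$

In particular $e\ne0$, and

$$X(z)=x+(\operatorname{Re}z)\frac{y-x}d+(\operatorname{Im}z)\frac e{\|e\|}$$

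is an isometric chart. For this chart, $\nabla g(z)=\nabla g(0)+z$. For small $s>0$, identity (2.6) gives

$$s\|e\|=\tau_{X(is)}(y,x)=c(is)\,[d-is,-is]=-c(is)\,ds.$$

Therefore $|c(0)|=\|e\|/d$, and (3.3) is the inequality in (2.9). Lemma 2.6 and the last paragraph of the proof of Theorem 3.2 now give a divergent sequence (3.1). □

**Corollary 3.4.** *For every $\vartheta>1$ there is a regular pair on a ball of $\mathbb R^3$, with $\mu=\nu=1$ and $\lambda=\vartheta$, for which Algorithm 3.1 is $\gamma$-convergent exactly when $\gamma r\ge\vartheta-1$. In particular, the bound in (1.3) cannot be raised to any larger constant independent of $\gamma r$.*

*Proof.* Take $\kappa(x)=\frac12\|x\|^2$ and

$$\eta(y,x)=y-x+y\times x\tag{3.4}$$

on the closed ball of radius $\sqrt{\vartheta^2-1}$ centered at $0$. The pair is admissible by Lemma 2.1. Since $\|\eta(y,x)\|^2=\|y-x\|^2+\|(y-x)\times x\|^2$, it is regular with least constant $\lambda=\vartheta$. Apply Theorem 3.3(b). □

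The failure can also occur with bilinear data and from every starting point except the solution.

*Example 3.5.* Use the pair of Corollary 3.4 on the disc $C=\{(z,a):|z|\le1\}\subset\mathbb C\times\mathbb R$, where $a>0$, and identify $(z,a)$ with $z$. Then $\tau_x(u,v)=a[u-x,v-x]$. The function

$$F(u,v)=\gamma\,u\cdot(v-u)-\frac ar[u,v]$$

is a $\gamma$-problem with solution $0$, and (2.8) becomes

$$\big((1+\gamma r)u-(1+ia)x\big)\cdot(v-u)\ge0,\quad|v|\le1.$$

Thus $T_rx$ is the projection of $\zeta x$ onto the unit disc, where $\zeta=(1+ia)/(1+\gamma r)$. Suppose that $|\zeta|>1$, $f\equiv0$, and $x_1\ne0$. For every sequence satisfying (C1),

$$|x_{n+1}|=(1-\alpha_n)\min\{1,|\zeta||x_n|\}\longrightarrow1,$$

while the argument of $x_n$ increases by $\arctan a$ at each step. So the iterates diverge even though the viscosity term points exactly at the solution.

## 4. Admissible pairs and classification theorem

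We now describe the admissible pairs themselves. Here $C$ need not be bounded, and regularity is not assumed. We take $H$ finite-dimensional. By Remark 2.4, the hypotheses of [4] on $\kappa'$ force this whenever $C$ has interior.

We say that $\kappa$ is *invariant* under a set $\mathfrak g$ of linear operators on $H$ if $\langle\kappa'(x),Ax\rangle=0$ for all $A\in\mathfrak g$ and $x\in C$. For $C=H$ and a Lie algebra $\mathfrak g$, this is invariance under the corresponding connected group. An operator on one summand of a direct sum is extended by zero to the others.

The next theorem assumes an interior minimum point, which we translate to the origin. Such a point always exists for an admissible pair on $C=H$.

**Theorem 4.1.** *Let $\dim H<\infty$ and $0\in\operatorname{int}C$, and suppose that $\kappa$ attains its minimum at $0$. Then $(\eta,\kappa)$ is admissible with constant $\mu$ if and only if $\kappa$ is strongly convex with constant $\mu$ and*

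$$\eta(y,x)=y-x+\sum_{j=1}^kB_j(y_j,x_j)\tag{4.1}$$

*for a direct sum decomposition $H=H_0\oplus H_1\oplus\cdots\oplus H_k$, $k\ge0$, and skew bilinear mappings $B_j:H_j\times H_j\to H_j$. Here $x_j$ is the component of $x$ in $H_j$, and each $j\ge1$ is of one of the following types:*

(R) *$H_j$ has an inner product $(\cdot,\cdot)$ for which $(B_j(a,b),c)$ is an alternating trilinear form, and $\kappa$ is invariant under $\mathfrak{so}(H_j)$;*

(L) *$(H_j,B_j)$ is a compact simple Lie algebra of rank at least two, and $\kappa$ is invariant under $\operatorname{ad}H_j$.*

*Proof.* In both types, $\kappa$ is invariant under the operators $B_j(y_j,\cdot)$. Hence (4.1) implies (2.4), and sufficiency follows from Lemma 2.1.

Conversely, let the pair be admissible. By Lemma 2.1, $\kappa$ is strongly convex with constant $\mu$. The mapping $E$ extends to a skew, separately affine mapping on $H\times H$, so

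$$E(y,x)=B(y,x)+L(y-x)$$

with $B$ skew bilinear and $L$ linear. Identity (2.4) is affine in $y$, so it holds for all $y\in H$.

Thus $\kappa$ is constant along the integral curves in $\operatorname{int}C$ of each vector field $E(y,\cdot)$. The curve through the unique minimum point $0$ must be stationary. This gives $Ly=E(y,0)=0$, and so $E=B$.

Let $\mathfrak s$ be the vector space of all operators under which $\kappa$ is invariant. It contains every $B_y:=B(y,\cdot)$. For $A,A'\in\mathfrak s$, $x\in\operatorname{int}C$, and small $t$, the function $\kappa$ takes the same value at $x$ and at

$$e^{tA}e^{tA'}e^{-tA}e^{-tA'}x=x+t^2(AA'-A'A)x+o(t^2).$$

Hence $\langle\kappa'(x),(AA'-A'A)x\rangle=0$, and by continuity this holds on all of $C$. So $\mathfrak s$ is a Lie algebra.

For small $\varepsilon>0$, strong convexity shows that

$$K=\{x\in C:\kappa(x)\le\kappa(0)+\varepsilon\}$$

is a compact neighborhood of $0$ contained in $\operatorname{int}C$. For $A\in\mathfrak s$, a curve $e^{tA}x$ starting in $K$ remains in $K$ as long as it is in $\operatorname{int}C$, and therefore for all $t\in\mathbb R$. The group generated by these exponentials preserves $K$, so it has compact closure in $GL(H)$.

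Averaging over this compact group gives an inner product $(\cdot,\cdot)$ for which every element of $\mathfrak s$ is skew-adjoint. The form $(B(a,b),c)$ is then skew in $(a,b)$ and in $(b,c)$, so it is alternating.

Next, we split this form in the standard way (compare [15]). Let $\mathfrak g\subset\mathfrak s$ be the Lie algebra generated by the operators $B_y$, and let $H_0$ be its common kernel. Decompose the $(\cdot,\cdot)$-orthogonal complement of $H_0$ into mutually orthogonal irreducible $\mathfrak g$-invariant subspaces $H_1,\dots,H_k$. For $a\in H_i$ and $b\in H_j$,

$$B(a,b)=B_ab=-B_ba\in H_i\cap H_j.$$

Thus $B(a,b)=0$ unless $i=j\ge1$. This proves (4.1), with $B_j$ the restriction of $B$ to $H_j\times H_j$.

It also shows that the Lie algebra $\mathfrak g_j\subset\mathfrak s$ generated by $\{B_a:a\in H_j\}$ acts irreducibly on $H_j$ and by zero on the other summands. Moreover $B_j\ne0$, since $H_j\cap H_0=\{0\}$. If $\mathfrak g_j=\mathfrak{so}(H_j)$, then $j$ is of type (R). Otherwise Lemma 2.8 shows that $j$ is of type (L). □

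Every direct sum of three-forms and compact simple Lie algebras occurs, since we may take for $\kappa$ an invariant positive definite quadratic form. The kernel (3.4) is the smallest nontrivial case. Type (L) first appears in dimension eight, with $\mathfrak{su}(3)$. For this type, the function can determine the kernel up to one parameter.

**Corollary 4.2.** *Let $C=H$ be a compact simple Lie algebra with bracket $B_0$. Let $\kappa$ be continuously differentiable, strongly convex, and invariant under $\operatorname{ad}H$, but not a function of the Killing norm alone. Then the kernels for which $(\eta,\kappa)$ is admissible are exactly*

$$\eta(y,x)=y-x+tB_0(y,x),\quad t\in\mathbb R.$$

*Proof.* These kernels give admissible pairs by Lemma 2.1. Conversely, let $(\eta,\kappa)$ be admissible. The minimum point of $\kappa$ is fixed by the adjoint group, so it is $0$.

In the preceding proof, $\mathfrak s$ contains $\operatorname{ad}H$. Hence $\mathfrak s$ acts irreducibly, and the invariant inner product is a multiple of the Killing form. The assumption on $\kappa$ gives $\mathfrak s\ne\mathfrak{so}(H)$. Both $E(y,\cdot)$ and $B_0(y,\cdot)$ belong to $\mathfrak s$ for every $y$, so $E$ is a multiple of $B_0$ by Lemma 2.8. □

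For example, take $\kappa(x)=\operatorname{tr}\cosh x$ on the traceless Hermitian $n\times n$ matrices, $n\ge3$. Its kernels are exactly $y-x+it(yx-xy)$. On any closed ball of positive radius, Theorem 3.2 shows that only $t=0$ gives a method that converges for all strongly monotone problems.

*Remark 4.3.* The interior minimum point cannot be omitted from Theorem 4.1. On a closed ball of $\mathbb R^3$, put

$$q(x)=\tfrac12(x_1^2+x_2^2)-x_3,\qquad\kappa=e^q,\qquad\eta(y,x)=y-x+\nabla q(y)\times\nabla q(x).$$

The Hessian of $\kappa$ is positive definite and (2.4) holds, so the pair is admissible. The bilinear part of $\eta$ is the Heisenberg bracket $(0,0,y_1x_2-y_2x_1)$. Its nonzero multiplication operators are nilpotent, so they are not skew-adjoint for any inner product. We do not classify such pairs, but Theorem 3.2 applies to them whenever they are regular and $C$ is bounded.
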